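# The Price of Adding Noise after Compression: Optimal Sensitivity of Sparse and Low-Rank Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

A private distributed method can add Gaussian noise to a message before or after compressing it. In the second order the noise must cover the sensitivity of the compressor, and both `TopK` and the truncated SVD are discontinuous. We ask how small the sensitivity of a compressor can be if it must compete with these greedy operators on every input. We determine the answer up to absolute constants, for all budgets, dimensions and failure probabilities. No deterministic contractive sparse or low-rank compressor has finite sensitivity. A randomized compressor with constant worst-case sensitivity can match `Top`-$k$ with $\Theta(k\log(ed/k))$ coordinates, and can match rank-$k$ truncation with rank $\Theta(k^{2/3}d^{1/3})$. Both budgets are optimal. We deduce the exact order of the extra noise required after compression, under both concentrated and approximate differential privacy.

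## 1 Introduction

Large models are commonly trained by $n$ devices that jointly solve

$$\min_{w}\Big\{f(w)=\frac1n\sum_{i=1}^n f_i(w)\Big\},$$

where $f_i$ is the loss on the data of device $i$. The messages should be short, so they are compressed. They should also satisfy **Differential Privacy (DP)**, so they are perturbed.

The paper *Diminishing Noise Maintains Differential Privacy and Enhances Convergence*, cited below as [DN], combines a biased compressor $\mathcal C$ with Gaussian noise in two ways:

- **noise after compression**, which releases $\mathcal C(x)+\sigma Z$;
- **noise before compression**, which releases $\mathcal C(x+\sigma Z)$.

Here $x$ is the difference between a local gradient and its current estimate. For the first order, [DN] needs the sensitivity of the compressed message (its equation (5)) and bounds it by the size of the message. It then reports the same asymptotic rate for both orders.

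That bound ignores how little one record matters. If a device averages $m$ gradients of norm at most one, a record moves the average by at most $2/m$. Noise before compression benefits from this at once. `TopK`, however, can turn an arbitrarily small change into a jump. A random mask has no jumps, but it loses the advantage of greedy selection. This suggests the question:

> Can a compressor be as accurate as greedy truncation on every input without amplifying small changes? If not, what is the least amplification?

## 2 Related Work and Contribution

**Differential Privacy**

Methods that perturb compressed messages usually avoid this question. They use masks that do not depend on private data (Hu et al., 2020; Kerkouche et al., 2021), or they bound the sensitivity by the norm of the message (Wang et al., 2021; [DN]). Agarwal et al. (2018) bound the sensitivity of a randomized quantizer with high probability, and our Definition 3 is of the same type.

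For selecting a single approximately largest coordinate, Epasto et al. (2020) find optimal trade-offs between accuracy and smoothness. Their answer has a factor $\log d$ when smoothness is measured by the Rényi divergence between output distributions.

**Compression**

Greedy sparse and low-rank compressors (Stich et al., 2018; Vogels et al., 2019) are the standard companions of error feedback (Richtárik et al., 2021). The error of the truncated SVD is stable without a spectral gap (Drineas & Ipsen, 2018), but the approximant itself is not (Breiding & Vannieuwenhoven, 2021).

Two works are closest to our question. Liu & Barber (2018) show that continuous thresholding operators fail a relative concavity condition that hard thresholding satisfies. Cohen et al. (2020) study Lipschitz encoders and decoders, with error measured in the worst case over a compact class. Both treat deterministic maps. To our knowledge, the optimal sensitivity of a compressor that competes with greedy truncation input by input was not known in either format.

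We borrow several tools. Our construction uses singular value shrinkage as in Liberty (2013), priority sampling (Duffield et al., 2007) with power weights (Epasto et al., 2020), and Gaussian sketching (Halko et al., 2011). The sparse lower bound is a discrete form of the Stein identity behind degrees of freedom (Tibshirani, 2015). The low-rank bound uses the expansion argument of Gromov & Milman (1983). Proposition 1 smooths a discontinuous map before applying Brouwer's theorem, as in Klee (1961).

**Our Contribution**

1. **The optimal trade-off between sensitivity, budget and accuracy.** Theorem 1 determines it for sparse and for low-rank compressors, with no logarithmic gaps.

2. **Stable replacements for greedy compressors.** We give explicit compressors with constant sensitivity whose mean squared error is at most the greedy error on every input. Their budgets are optimal (Corollary 1).

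3. **The price of the order.** Theorem 2 determines how much more noise is needed after compression than before it.

## 3 Preliminaries and Definitions

**Notation.** We treat two formats together.

- In the *sparse* format, $x\in\mathbb R^d$, and $s_1(x)\ge\dots\ge s_d(x)$ are the absolute values of its entries.
- In the *low-rank* format, $x\in\mathbb R^{d\times d'}$ with $d\le d'$, and the $s_j(x)$ are its singular values.

The *size* of $x$ is the number of nonzero $s_j(x)$. The norm is Euclidean or Frobenius. For a function $\varphi$ with $\varphi(0)=0$, we obtain $\varphi[x]$ by replacing each $s_j$ with $\varphi(s_j)$, keeping the signs or singular vectors. We write $Z$ for a standard Gaussian and $\log$ for the binary logarithm, and we set $1/0=\infty$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Definition 1** (Gain). *The gain of $y$ on $x$ is*
$$G(x,y)=\|x\|^2-\|x-y\|^2=2\langle x,y\rangle-\|y\|^2 .$$

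Note that $G(x,ay)\ge aG(x,y)$ for $a\in[0,1]$.

**Example 1** (Greedy truncation). The operator $T_k$ keeps the $k$ largest $s_j$. It is `Top`-$k$ or the rank-$k$ truncated SVD. Its gain is $G_k(x)=\sum_{j\le k}s_j(x)^2$, the largest possible at size $k$.

**Definition 2** (Competitive compressor). *A $K$-compressor is a measurable map $(\omega,x)\mapsto\mathcal C_\omega(x)$ with a random seed $\omega$ and outputs of size at most $K$. It is $(c,k)$-competitive if*
$$\mathbb E\,G(x,\mathcal C(x))\ge c\,G_k(x)\qquad\text{for all }x .$$

For $c=1$ this says that $\mathbb E\|x-\mathcal C(x)\|^2\le\|x-T_kx\|^2$. In general it implies the contraction $\mathbb E\|x-\mathcal C(x)\|^2\le(1-ck/d)\|x\|^2$ used by `EF21`.

Fix $\Delta>0$, the influence of one record, and call $x,y$ *adjacent* if $\|x-y\|\le\Delta$.

**Definition 3** (Sensitivity). *A compressor is $(L,\delta)$-sensitive if for all adjacent $x,y$,*
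$$\mathbb P\{\|\mathcal C_\omega(x)-\mathcal C_\omega(y)\|>L\Delta\}\le\delta .$$

Replacing $\mathcal C$ by $\mathcal C(\lambda\,\cdot)/\lambda$ changes $\Delta$ and preserves all other parameters. We may therefore choose $\Delta$ freely in proofs.

**Definition 4** (Privacy; Dwork & Roth, 2014; Bun & Steinke, 2016). *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P\{\mathcal M(x)\in E\}\le e^\varepsilon\mathbb P\{\mathcal M(y)\in E\}+\delta$ for all events $E$ and adjacent $x,y$. It is $\rho$-zCDP if the Rényi divergences satisfy $D_q(\mathcal M(x)\|\mathcal M(y))\le q\rho$ for all $q>1$ and adjacent $x,y$.*

**Lemma 1** (Gaussian mechanism; same references). *The mechanism $x+\sigma_0Z$, and any function of it, is $\rho$-zCDP for $\sigma_0=\Delta/\sqrt{2\rho}$. For $\varepsilon<1$, it is $(\varepsilon,\delta)$-DP for $\sigma_0=\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$.*

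## 4 Main Part

### 4.1 Noise after Compression

We begin with the compressors of [DN], which contract every input deterministically. Their sensitivity is proportional to the size of the message, however small $\Delta$ is.

**Proposition 1.** *Let $\mathcal C$ be a deterministic $K$-compressor with $\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$. Then for all $R,\Delta>0$,*
$$\sup\big\{\|\mathcal C(x)-\mathcal C(y)\|:\ \|x\|,\|y\|\le R,\ \|x-y\|\le\Delta\big\}\ \ge\ \frac{\alpha R}{4}\sqrt{1-K/d}.$$

The obstruction is a tie among more than $K$ values $s_j$. Our compressor treats the clearly large values by soft thresholding and breaks the remaining ties with a random map $B$. This map, defined in Appendix B, selects fewer than $2r$ large directions. It uses priority sampling for vectors and a Gaussian sketch for matrices.

---

**Algorithm 1** `StableTop`

---

1: **Parameters:** integer $1\le r\le d/2$, weight $a\in(0,1]$. **Seed:** a fair bit $\pi$ and an independent map $B$.

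2: Compute the threshold $\tau=\tau(x)=\frac1r\sum_{j=r+1}^{2r}s_j(x)$.

3: Shrink: $S(x)=(\,\cdot-\tau)_+[x]$.

4: Take $\theta=2^j$ with $j\in\mathbb Z$, $j\equiv\pi \pmod 2$ and $\theta\le\tau<4\theta$. Put $w=\min\{\tau-\theta,\ (4\theta-\tau)/2\}$.

5: Break ties: $Q(x)=w\,B(x/\theta)$. If $\tau=0$, put $w=0$ and $Q(x)=0$.

6: **Output** $S(x)+aQ(x)$.

---

The cost of breaking ties is

$$H(K,\delta)=\begin{cases}1+\log\min\Big\{\dfrac dK,\ \dfrac1\delta\Big\}&\text{in the sparse format,}\\[3mm] \sqrt{\min\Big\{\dfrac dK,\ 1+\dfrac{\log(1/\delta)}K\Big\}}&\text{in the low-rank format.}\end{cases}$$

Throughout, $A$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $1\le k\le K\le d$, $L\ge1$, $\delta\in[0,1]$ and $H=H(K,\delta)$. Let $c^*$ be the supremum of those $c\le1$ for which some $(L,\delta)$-sensitive $K$-compressor is $(c,k)$-competitive. Then*
$$c^*\asymp\min\Big\{1,\ \frac{LK}{kH}\Big\}.$$
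*Moreover, if $K\ge Ak$ and $L\ge A\max\{1,kH/K\}$, then Algorithm 1 with suitable $r$ and $a$ attains $c=1$.*

To read the theorem, take $k=K$, $L=1$ and $\delta=0$. A random mask or projection captures a fraction $K/d$ of the greedy gain in the worst case. The best compressor of the same sensitivity captures a fraction of order $1/\log(ed/K)$ for vectors and $\sqrt{K/d}$ for matrices.

The formats differ because a tie among coordinates leaves finitely many choices, while a tie among singular values leaves a continuum. Our hard matrices are random projections of rank $2K$. Choosing $K$ directions inside such a projection produces an odd function on a high-dimensional sphere, and a stable odd function is small on most of the sphere.

**Corollary 1.** *The least $K$ for which some $(A,\delta)$-sensitive $K$-compressor is $(1,k)$-competitive satisfies*
$$K\asymp k\Big(1+\log\min\Big\{\frac dk,\frac1\delta\Big\}\Big)\quad\text{(sparse)},\qquad K\asymp k+k^{2/3}\min\Big\{d,\log\frac1\delta\Big\}^{1/3}\quad\text{(low-rank)}.$$

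At $\delta=0$, matching the best rank-one approximation with constant sensitivity takes rank of order $d^{1/3}$. For $\delta>0$ the comparison between the formats can reverse. Once $k\ge\log(1/\delta)$, stability costs only a constant factor in rank, while sparsifiers still pay a logarithm.

**Remark 1.** The impossibility half of Theorem 1 uses only inputs of norm at most $2d\Delta$. It also tolerates additive error. If only $\mathbb E\,G(x,\mathcal C(x))\ge cG_k(x)-b\Delta^2$ is known, with $b,c>0$, it holds with $\delta$ replaced by $\min\{1,\lceil7\sqrt{b/c}\,\rceil\delta\}$. In particular, no finite additive error helps at $\delta=0$.

### 4.2 Noise before Compression

By Lemma 1, $T_k(x+\sigma_0Z)$ is private. Since $T_k$ gives a best approximation of size $k$,
$$\|x-T_k(x+\sigma_0Z)\|\le\|x-T_kx\|+2\sigma_0\|Z\| .$$
So this order achieves the greedy error plus noise at level $\sigma_0$.

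For the other order, consider
$$\mathcal M(x)=\big(\omega,\ \mathcal C_\omega(x)+\sigma Z\big).\tag{1}$$
The seed is public, as it is for shared masks and sketches, so all privacy comes from the added noise. Let $\sigma_{\rm after}$ be the infimum of those $\sigma$ for which (1) is private for some $(c,k)$-competitive $K$-compressor.

**Theorem 2.** *Let $1\le k\le K\le d$. Suppose that either $c=1/A$, or $c=1$ and $K\ge Ak$. Under $\rho$-zCDP,*
$$\frac{\sigma_{\rm after}}{\sigma_0}\asymp\max\Big\{1,\ \frac kK\,H(K,0)\Big\}.$$
*Under $(\varepsilon,\delta)$-DP with $\varepsilon<1$ and $0<\delta\le(\varepsilon/A)^4$, the same holds with $H(K,\delta)$ in place of $H(K,0)$.*

At equal budgets under zCDP, moving the noise after the compressor therefore multiplies it by order $\log(ed/K)$ for vectors and $\sqrt{d/K}$ for matrices. No design of the compressor avoids this.

The upper bounds extend to a full run of `EF21` when each device updates its estimate with the *noisy* message. The estimate is then public, so the compressor's inputs on adjacent datasets are adjacent. By adaptive composition (Bun & Steinke, 2016), an $(L,0)$-sensitive compressor with fresh seeds makes the transcript $\sum_tL^2\Delta^2/(2\sigma_t^2)$-zCDP.

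**Scope.** The lower bounds concern one message and a public seed. With a secret seed, $T_k(x+\sigma Z)$ is itself a randomized compressor, and the two orders are no longer distinct. We have not optimized constants or run experiments. We do not use the convergence or privacy theorem of [DN].

## A DP Statements

**Lemma 2** (Privacy and sensitivity). *Let $\mathcal M$ be the mechanism (1), and let $0<\varepsilon<1$.*

1. *$\mathcal M$ is $\rho$-zCDP if and only if $\mathcal C$ is $(\sigma\sqrt{2\rho}/\Delta,\,0)$-sensitive.*
2. *If $\mathcal C$ is $(L,\delta/2)$-sensitive and $\sigma\ge L\Delta\sqrt{2\ln(2.5/\delta)}/\varepsilon$, then $\mathcal M$ is $(\varepsilon,\delta)$-DP.*
3. *If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $0<\delta\le(\varepsilon/8)^4$, then $\mathcal C$ is $\Big(\frac{4\varepsilon\sigma}{\Delta\sqrt{\ln(1/\delta)}},\ \sqrt\delta\Big)$-sensitive.*

*Proof.* Fix adjacent $x,y$ and put $\lambda=\|\mathcal C_\omega(x)-\mathcal C_\omega(y)\|/\sigma$.

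1. We have $e^{(q-1)D_q}=\mathbb E\,e^{q(q-1)\lambda^2/2}$. This is at most $e^{q(q-1)\rho}$ for all $q>1$ exactly when $\lambda^2\le2\rho$ almost surely.

2. Apply Lemma 1 conditionally on each seed with $\lambda\le L\Delta/\sigma$. The other seeds have probability at most $\delta/2$.

3. Given $\omega$, the privacy loss is $\Lambda\sim\mathcal N(\lambda^2/2,\lambda^2)$. Applying DP to the event that the loss exceeds $\varepsilon$ gives $\mathbb E(1-e^{\varepsilon-\Lambda})_+\le\delta$. Put $t=\frac12\sqrt{\ln(1/\delta)}$. If $\lambda\ge2\varepsilon/t$, the conditional expectation is at least
$$(1-e^{-\varepsilon})\,\mathbb P\{\mathcal N(0,1)\ge t\}\ge\frac\varepsilon2\cdot\frac{e^{-t^2}}4=\frac\varepsilon8\,\delta^{1/4}\ge\sqrt\delta .$$
Hence $\mathbb P\{\lambda\ge2\varepsilon/t\}\le\sqrt\delta$. $\square$

## B Thresholding and Tie-Breaking Lemmas

We use Mirsky's inequality $\|s(x)-s(y)\|\le\|x-y\|$. We also use two standard bounds for an $\ell$-Lipschitz $\varphi$ with $\varphi(0)=0$:
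$$\|\varphi[x]-\varphi[y]\|\le\ell\|x-y\|,\qquad\|\varphi(|Y|)-\varphi(|Y'|)\|\le\sqrt2\,\ell\|Y-Y'\|,\tag{2}$$
where $|Y|=(Y^\top Y)^{1/2}$.

To verify them, let $P,P'$ be symmetric with eigenpairs $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$. For an $\ell$-Lipschitz $g$,
$$\|g(P)-g(P')\|^2=\sum_{i,j}\big(g(\lambda_i)-g(\lambda'_j)\big)^2\langle e_i,e'_j\rangle^2\le\ell^2\|P-P'\|^2 .$$
Apply this to the dilations $\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, with $g$ the odd or the even extension of $\varphi$.

**Lemma 3** (Thresholding). *The function $\tau$ is $r^{-1/2}$-Lipschitz. The map $S$ is $3$-Lipschitz, its outputs have size at most $2r-1$, and*
$$G(x,S(x))\ge\big(G_k(x)-k\tau^2\big)_+ .$$

*Proof.* The first claim follows from Mirsky's inequality and Cauchy–Schwarz. The size bound holds because $\tau\ge s_{2r}$.

Suppose $\tau(x)\le\tau(y)$. Raising the threshold on $x$ from $\tau(x)$ to $\tau(y)$ moves the output by at most $\sqrt{2r}\,(\tau(y)-\tau(x))\le\sqrt2\|x-y\|$. Replacing $x$ by $y$ at the fixed threshold then moves it by at most $\|x-y\|$, by (2).

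Finally, $G(x,S(x))=\sum_j(s_j^2-\tau^2)_+$. $\square$

**Lemma 4** (Tie-breaking). *Let $1\le r\le d/2$ and $\delta\in[0,1]$. There is a random map $B$ with the following properties, where $u=\min\{\cdot,1\}[v]$.*

- *(a) $B(v)$ has size at most $2r-1$ and norm at most $\sqrt{2r}$.*
- *(b) $\|B(v)\|^2\le\langle u,B(v)\rangle$, and $\langle\varphi[v],B(v)\rangle\ge0$ whenever $\varphi\ge0$.*
- *(c) If $s_r(v)\ge1$, then $\mathbb E\langle u,B(v)\rangle\ge r/64$.*
- *(d) For each pair $v,v'$, with probability at least $1-\delta$, $\|B(v)-B(v')\|\lesssim H(r,\delta)\|v-v'\|$.*

*Proof.* Let $\psi(s)=\min\{(2s-1)_+,1\}$ and $b=\psi[v]$. The map $v\mapsto b$ is $2$-Lipschitz, and it discards all directions with $s_j(v)\le1/2$. Primes denote the corresponding objects for $v'$.

**Sparse format.** Put $h=4+\log\min\{d/r,1/\delta\}$, so that $h\le4H(r,\delta)$. Draw independent uniform variables $\xi_i\in(0,1)$ and define
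$$p_i=|b_i|^h,\qquad y_i=\mathbf 1\Big\{\xi_i\ge\frac r{16d}\Big\}\Big(\log\frac{p_i}{\xi_i}\Big)_+,\qquad m_i=\min\{S(y)_i,1\},\qquad B(v)_i=m_iu_i .$$
Properties (a) and (b) follow from Lemma 3 and $0\le m_i\le1$.

For (c), we have $\sum_ip_i\ge r$. Put $q=r/(2\sum_ip_i)\le1/2$, and consider the independent events
$$E_i=\Big\{\frac r{16d}\le\xi_i\le\frac{qp_i}2\Big\},\qquad E_i'=\big\{\#\{j\ne i:\xi_j\le qp_j\}\le r-1\big\}.$$
Then $\sum_i\mathbb P(E_i)\ge r/4-r/16\ge r/8$, and $\mathbb P(E_i')\ge1/2$ by Markov's inequality.

On $E_i\cap E_i'$, at most $r$ scores reach $\log(1/q)$, so $\tau(y)\le\log(1/q)\le y_i-1$. Thus $m_i=1$. Also $|u_i|\ge1/2$, since $p_i>0$. Therefore $\mathbb E\sum_im_iu_i^2\ge\frac14\cdot\frac12\cdot\frac r8$.

For (d), the score $y_i$ vanishes for $|b_i|\le\xi_i^{1/h}$. Beyond that point its slope in $|b_i|$ is at most $\frac32h\,\xi_i^{-1/h}$. Hence
$$\|y-y'\|^2\le9h^2\,\Xi\,\|v-v'\|^2,\qquad\Xi=\sum_i\frac{(v_i-v_i')^2}{\|v-v'\|^2}\,\xi_i^{-2/h}\,\mathbf 1\Big\{\xi_i\ge\frac r{16d}\Big\}.$$
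If $d/r\le1/\delta$, then $2^h=16d/r$ and $\Xi\le4$ surely. Otherwise $2^h=16/\delta$. Since $h\ge4$, Jensen's inequality gives $\mathbb E\,\Xi^{h/4}\le\mathbb E\,\xi_1^{-1/2}=2$, so $\mathbb P\{\Xi>16\}\le2^{1-h}\le\delta$. When $\Xi\le16$,
$$\|B(v)-B(v')\|\le\|u-u'\|+3\|y-y'\|\le(1+36h)\|v-v'\| .$$

**Low-rank format.** Draw an $r\times d$ standard Gaussian matrix $W$. If $\|W\|_{\rm op}>12\sqrt d$, put $B\equiv0$. This has probability at most $1/6$, because $\mathbb E\|W\|_{\rm op}\le\sqrt r+\sqrt d$. Otherwise define
$$\bar b=\frac b{\max\{\|b\|,\sqrt r\}},\qquad Y=W\bar b,\qquad M=\min\{|Y|,1\},\qquad B(v)=uM ,$$
where the minimum acts on eigenvalues. Then $0\preceq M\preceq I$ and $M$ has rank at most $r$. Also $\varphi[v]^\top u\succeq0$ for $\varphi\ge0$. This gives (a) and (b).

For (c), we have $\|b\|\ge\sqrt r$. So $\Sigma=\bar b^\top\bar b$ satisfies $\operatorname{tr}\Sigma=1$ and $\operatorname{tr}\Sigma^2\le1/r$. Before truncation, the rows of $Y$ are independent $\mathcal N(0,\Sigma)$ vectors. Therefore
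$$\mathbb E\operatorname{tr}|Y|^2=r,\qquad\mathbb E\operatorname{tr}|Y|^4=r+r(r+1)\operatorname{tr}\Sigma^2\le3r .$$
The inequality $\min\{t,1\}\ge\frac23t^2-\frac19t^4$ gives $\mathbb E\operatorname{tr}M\ge r/3$. Since $\operatorname{tr}M\le r$, truncation loses at most $r/6$.

The range of $M$ lies in the row space of $b$, on which $u^\top u\succeq\frac14I$. Thus $\mathbb E\langle u,B(v)\rangle\ge r/24$.

For (d), put $D=\bar b-\bar b'$. The matrix $\sqrt r\,\bar b$ is the projection of $b$ onto a ball, so $\|D\|\le2\|v-v'\|/\sqrt r$. By (2),
$$\|B(v)-B(v')\|\le\|u-u'\|+\|M-M'\|\le\|v-v'\|+\sqrt2\,\|WD\| .$$
Unless $B\equiv0$, we have $\|WD\|\le12\sqrt d\,\|D\|$. Moreover, $W\mapsto\|WD\|$ is $\|D\|$-Lipschitz with mean at most $\sqrt r\|D\|$. Gaussian concentration gives $\|WD\|\le(\sqrt r+\sqrt{2\ln(1/\delta)})\|D\|$ with probability at least $1-\delta$. The smaller of these two bounds proves (d). $\square$

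## C Main Theorem: Construction

**Lemma 5.** *The map $Q$ has outputs of size at most $2r-1$. It is $(A_0H(r,\delta),\delta)$-sensitive for an absolute constant $A_0$. For both $z=x$ and $z=x-S(x)$,*
$$\mathbb E\,G(z,Q(x))\ge r\tau^2/1024 .$$

*Proof.* The size bound is Lemma 4(a). Fix $\pi$ and a pair $x,y$. As a function of $\tau$, the weight $w$ is $1$-Lipschitz and at most $\theta$. It vanishes at $0$ and at the points $2^j$ with $j\equiv\pi$.

If $x$ and $y$ use the same $\theta$, then
$$\|Q(x)-Q(y)\|\le\sqrt{2r}\,|\tau(x)-\tau(y)|+\theta\,\|B(x/\theta)-B(y/\theta)\| .$$
Otherwise a zero of $w$ lies between $\tau(x)$ and $\tau(y)$, and
$$\|Q(x)\|+\|Q(y)\|\le\sqrt{2r}\,|\tau(x)-\tau(y)| .$$
Lemmas 3 and 4(d) now give the sensitivity.

For the gain, assume $\tau>0$. Put $v=x/\theta$ and $u=\min\{\cdot,1\}[v]$. Since $\tau\ge\theta$, both choices of $z$ satisfy $z-\theta u=\varphi[v]$ for some $\varphi\ge0$. By Lemma 4(b) and $w\le\theta$,
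$$G(z,Q(x))=2w\langle z,B(v)\rangle-w^2\|B(v)\|^2\ge w\theta\,\langle u,B(v)\rangle .$$
Lemma 4(c) applies, because $s_r(v)\ge\tau/\theta\ge1$.

If $2^j\le\tau<2^{j+1}$, the two values of $\pi$ give the weights $\tau-2^j$ and $2^j-\tau/2$, whose mean is $\tau/4$. In both cases $\theta\ge\tau/4$. Hence $\mathbb E[w\theta]\ge\tau^2/16$, and the claim follows. $\square$

*Attaining $c=1$.* Let $K\ge4096k$. Take $r=\lfloor K/4\rfloor$ and $a=1024k/r\le1$. The output of Algorithm 1 has size at most $4r-2\le K$. By Lemmas 3 and 5,
$$\mathbb E\,G(x,S+aQ)=G(x,S)+\mathbb E\,G(x-S,aQ)\ge\big(G_k(x)-k\tau^2\big)+k\tau^2=G_k(x).$$
The sensitivity constant is at most $3+aA_0H(r,\delta)\lesssim\max\{1,kH/K\}$.

*The lower bound on $c^*$.* If $K=d$, use the identity. Otherwise take $r=\lceil K/2\rceil\le d/2$ and $a=\min\{1,L/(A_0H(r,\delta))\}$. Add a fair coin to the seed, and according to it output either $S(x)/3$ or $aQ(x)$.

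This is an $(L,\delta)$-sensitive $K$-compressor. Its expected gain is at least
$$\frac16\big(G_k-k\tau^2\big)_++\frac{ar\tau^2}{2048}\ \ge\ \min\Big\{\frac16,\frac{ar}{2048k}\Big\}\,G_k\ \gtrsim\ \min\Big\{1,\frac{LK}{kH}\Big\}\,G_k .\qquad\square$$

## D Main Theorem: Impossibility

Let $\mathcal C$ be an $(L,\delta)$-sensitive, $(c,k)$-competitive $K$-compressor with $c\le1$. We prove that $c\lesssim LK/(kH)$. This is trivial when $H$ is bounded by an absolute constant.

### D.1 Sparse format

Take $\Delta=1$ and $h=\lfloor\min\{\log(d/k),\frac13\log(1/\delta)\}\rfloor$. If $h=0$, then $H\le4$. So assume $h\ge1$, in which case $H\le7h$.

Let $X$ have $k2^h$ independent coordinates with values in $\{0,\dots,h\}$ and $\mathbb P\{X_i\ge j\}=2^{-j}$ for $0\le j\le h$. Its other coordinates are zero. Each of $k$ disjoint blocks of $2^h$ coordinates contains the value $h$ with probability at least $1/2$. Hence $\mathbb E\,G_k(X)\ge kh^2/2$.

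Let $F_i(x)$ be $\mathcal C(x)_i$ clipped to $[0,x_i]$. Clipping neither enlarges the support nor decreases the gain.

Fix all coordinates of $X$ except the $i$-th, and let $f(j)$ be the value of $F_i$ when $X_i=j$. Then $f(0)=0$. With probability at least $1-h\delta$ over the seed, all $h$ increments of $f$ are at most $\max\{L,1\}=L$ in absolute value. On this event, going back from $j$ to the last zero of $f$ shows that
$$f(j)\le L\cdot\#\{1\le l\le j: f(l)\ne0\}.$$
We average over $j$, using $\mathbb P\{X_i\ge l\}\le2\,\mathbb P\{X_i=l\}$ and $f\le h$. This gives
$$\mathbb E\,F_i(X)\le2L\,\mathbb P\{F_i(X)\ne0\}+h^2\delta .$$

Now sum over $i$. Since $\delta\le8^{-h}$ and $h^2\le4^h$,
$$\frac{ckh^2}2\le\mathbb E\,G(X,F(X))\le2h\sum_i\mathbb E\,F_i(X)\le4LKh+2k2^hh^3\delta\le6LKh .$$
Thus $c\le12LK/(kh)\le84LK/(kH)$. $\square$

### D.2 Low-rank format

The compressor may be discontinuous and may fail on some pairs. We therefore need a concentration bound that tolerates both.

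**Lemma 6** (Odd functions). *Let $N\ge4$ and $\eta=2/\sqrt{N-1}$. Let $f:\mathbb S^{N-1}\to[-1,1]$ be a jointly measurable random odd function. Suppose that $\mathbb P\{|f(u)-f(u')|>\ell\}\le\delta$ whenever $u,u'$ are at geodesic distance at most $2\eta$. Then, for an independent uniform $u$,*
$$\mathbb E\,f(u)^2\le1000\,(\ell^2+2^N\delta).$$

*Proof.* Let $\mu$ be the uniform probability measure and $D(u,\eta)$ the open cap of radius $\eta$ around $u$.

*Expansion.* Let a nonempty set $E$ have measure $a\le1/2$, and let its open $\eta$-neighbourhood have measure $b$. The sphere satisfies the Poincaré inequality $\operatorname{Var}\phi\le\int|\nabla\phi|^2d\mu/(N-1)$. For $\phi=(1-\operatorname{dist}(\cdot,E)/\eta)_+$ it gives
$$a(1-b)\le\operatorname{Var}\phi\le\frac{b-a}4,\qquad\text{so}\qquad b\ge\frac{5a}{1+4a}\ge\frac53a .\tag{3}$$

*Smoothing.* Fix a realization of $f$. Let $g(u)$ be its mean over $D(u,\eta)$, so that $g$ is odd and continuous. Let $p(u)$ be the fraction of $D(u,2\eta)$ on which $|f-f(u)|>\ell$.

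Since $\sin2t\le2\sin t$, doubling the radius multiplies the measure of a cap by at most $2^N$. For $u'\in D(u,\eta)$ we have $D(u',\eta)\subset D(u,2\eta)$, and therefore
$$|g(u')-f(u)|\le e(u):=\ell+2\min\{1,2^Np(u)\}.$$
It follows that $g^*(u):=\sup_{D(u,\eta)}g_+\le g_+(u)+2e(u)$.

*Conclusion.* By oddness, each set $\{g>t\}$ with $t>0$ has measure at most $1/2$. Its $\eta$-neighbourhood is $\{g^*>t\}$. Integrating (3) against $2t\,dt$ gives, in $L^2(\mu)$,
$$\sqrt{5/3}\,\|g_+\|_2\le\|g^*\|_2\le\|g_+\|_2+2\|e\|_2 .$$
Hence $\|g_+\|_2\le7\|e\|_2$, and $\|f\|_2\le\sqrt2\|g_+\|_2+\|e\|_2\le11\|e\|_2$. Finally, $\mathbb E\,p(u)\le\delta$ by Fubini's theorem, so $\mathbb E\|e\|_2^2\le2\ell^2+8\cdot2^N\delta$. $\square$

*The hard input.* Assume $H>3$, so that $d>9K$ and $\log(1/\delta)>8K$. Put
$$N=\big\lfloor\tfrac12\min\{d,\log(1/\delta)\}\big\rfloor .$$
Then $N\ge4$, $N+2K\le d$, $KH^2\le3N$ and $2^N\delta\le1/N$. Take $\Delta=4\eta$, with $\eta$ as in Lemma 6.

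Let $U=(u_1,\dots,u_{2K})$ be a uniformly random orthonormal frame in a fixed $(N+2K-1)$-dimensional subspace of $\mathbb R^d$. Let $X$ be $UU^\top$, padded with zero columns. Then $G_k(X)=k$.

Clip the singular values of $\mathcal C(X)$ at $1$. By (2), clipping is $1$-Lipschitz. It also fixes $X$ and preserves rank, so it does not decrease the gain. Let $F$ consist of the first $d$ columns of the result, and put $M=U^\top FU$. Then
$$\operatorname{rank}M\le K,\qquad G(X,\mathcal C(X))\le2\operatorname{tr}M .$$

*Off-diagonal entries are small.* Condition on $u_2,\dots,u_{2K}$. Then $u_1$ is uniform on a copy of $\mathbb S^{N-1}$. The input is unchanged when $u_1$ changes sign, so $M_{12}=u_1^\top Fu_2$ is an odd function of $u_1$ with values in $[-1,1]$.

Moving $u_1$ by at most $2\eta$ moves $X$ by at most $\Delta$. Except with probability $\delta$, it therefore moves $M_{12}$ by at most $2\eta+L\Delta\le6L\eta$. Lemma 6 gives
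$$\nu:=\mathbb E\,M_{12}^2\lesssim L^2/N .$$

*The matrix $M$ is nearly scalar.* For a fixed orthogonal $O$, the frame $UO$ has the same law as $U$ and yields the same input. So $O^\top MO$ has the law of $M$. In particular, every off-diagonal entry has second moment $\nu$.

Replacing $u_i,u_j$ by $(u_i\pm u_j)/\sqrt2$ gives a matrix $M'$ with $M'_{ij}+M'_{ji}=M_{ii}-M_{jj}$. Hence $\mathbb E(M_{ii}-M_{jj})^2\le4\nu$. Put $t=\operatorname{tr}M/(2K)$. Since $\sum_i(M_{ii}-t)^2\le\sum_i(M_{ii}-M_{11})^2$,
$$\mathbb E\|M-tI\|^2\le2K(2K-1)\nu+4(2K-1)\nu\le8K^2\nu .$$

*The scalar is small.* The kernel of $M$ has dimension at least $K$, so $\|M-tI\|^2\ge Kt^2$. Thus $\mathbb E\,t^2\le8K\nu$, and
$$ck\le4K\,\mathbb E|t|\le4K\sqrt{8K\nu}\lesssim LK\sqrt{K/N}\lesssim\frac{LK}H .$$
This completes the proof of Theorem 1. $\square$

## E Remaining Proofs

*Proof of Proposition 1.* Let $J$ be the supremum, and assume $J<\alpha R/4$, since otherwise we are done. Cover the ball of radius $R$ by finitely many open balls of radius $\Delta$ centred at points $x_i$ in it. Take a subordinate continuous partition of unity $\phi_i$.

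The map $F=\sum_i\phi_i\,\mathcal C(x_i)$ is continuous and satisfies $\|F(x)-\mathcal C(x)\|\le J$. Contraction gives $\langle\mathcal C(x),x\rangle\ge\alpha\|x\|^2/2$.

Choose $y$ of norm $\alpha R/4$ with all $s_j(y)$ equal. For $\|x\|=R$,
$$\langle F(x)-y,x\rangle\ge R\,(\alpha R/4-J)>0 .$$
By Brouwer's theorem, $F(x)=y$ for some $x$ in the ball. Since $\mathcal C(x)$ has size at most $K$, we get $J\ge\|\mathcal C(x)-y\|\ge\|y\|\sqrt{1-K/d}$. $\square$

*Proof of Corollary 1.* Matching $T_k$ requires $K\ge k$, and Theorem 1 then requires $kH(K,\delta)\lesssim K$. Conversely, $K\ge Ak$ and $kH(K,\delta)\le K$ suffice, as does $K=d$.

In the sparse format, $H(K,\delta)\le H(k,\delta)\le H(K,\delta)+K/k$. So the threshold has order $kH(k,\delta)$.

In the low-rank format, put $t=\min\{d,\log(1/\delta)\}$. Then $t/K\le H(K,\delta)^2\le1+t/K$, so the threshold has order $k+(k^2t)^{1/3}$. $\square$

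*Proof of Remark 1.* The hard inputs have norm at most $h\sqrt d\,\Delta$ in D.1 and $\sqrt{2K(N-1)}\,\Delta/8$ in D.2. Both are at most $2d\Delta$.

For the second claim, put $\lambda=\lceil7\sqrt{b/c}\,\rceil$. Splitting a segment into $\lambda$ steps shows that $\mathcal C(\lambda\,\cdot)/\lambda$ is $(L,\min\{1,\lambda\delta\})$-sensitive. Its additive error is $b\Delta^2/\lambda^2\le c\Delta^2/49$. Both hard distributions have $\mathbb E\,G_k\ge\Delta^2/22$, so the arguments of Appendix D apply with $c/2$ in place of $c$. $\square$

*Proof of Theorem 2.* Note that $H(K,\delta/2)\asymp H(K,\delta)\asymp H(K,\sqrt\delta)$. The upper bounds follow from Theorem 1 and parts 1 and 2 of Lemma 2.

Conversely, suppose that (1) is private. By parts 1 and 3 of Lemma 2, $\mathcal C$ is $(L,\delta')$-sensitive with $L\asymp\sigma/\sigma_0$. Here $\delta'=0$ under zCDP, and $\delta'=\sqrt\delta\le c/2$ under $(\varepsilon,\delta)$-DP.

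Competitiveness at $x=0$ forces $\mathcal C(0)=0$ almost surely. For an input of size one and norm $\Delta$, it then gives $c\Delta^2\le2L\Delta^2+\delta'\Delta^2$. Hence $L\ge c/4\gtrsim1$. Theorem 1, applied with $\max\{L,1\}\lesssim L$, now gives $L\gtrsim kH(K,\delta')/K$. $\square$
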